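# CELL QUOTIENTS: NEAR-OPTIMAL SPIKE-RETIMING SMOOTHING AMONG ALL KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smoothing kernel that certifies against spike retiming must displace spikes. Earlier work minimizes this displacement, or transport, over random partitions of the timeline. We study the minimum over all kernels. We color time–rank cells at random, read one color per vote, and complete the input by a frozen posterior sample. This preserves counts and distinct timestamps, and certifies a displacement budget $B$ with $2B+1$ votes. On every totally positive source, its transport is within a constant of the unrestricted optimum whenever that optimum scales at most polynomially with the budget. Such sources include arbitrary time-varying firing rates, refractory renewal processes, and populations with a shared latency. For general sources, our bound has an additive information term that no source-independent encoder can avoid. For uniform fixed-count sources, we determine the optimum up to constants at all horizons, counts, and budgets. It has a $B^{1/3}$ regime in which every temporal partition kernel pays $B^{1/2}$. Finally, on totally positive sources, any fixed classifier becomes certifiable once its robust radius sufficiently exceeds the geometric mean of budget and transport.

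## 1 INTRODUCTION

Retiming attacks fool spiking neural networks without adding or deleting an event (Yu et al., 2026). Temporal quotient smoothing (Anonymous, 2026) certifies against them by cutting the timeline at random and retaining only block counts. That work formulates kernel design as transport minimization for a given source. It solves the resulting linear program (LP) over partitions for several uniform sources.

Three questions remain. First, the LP compares partitions only with each other, so the true price of a certificate is unknown. Second, once $B$ reaches the number of time boundaries, the partition certificate accepts only labels determined by counts. Damaging attacks use budgets in the thousands on ten bins, and Anonymous (2026) leave timing-retaining certification at such budgets open. Third, their bridge from transport to votes needs a margin larger than the entire transport.

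We address these questions with **cell quotients**. A spike train is a staircase in a grid indexed by time and spike rank, and the retiming distance is the area between two staircases. A temporal cut reads a whole column of this grid. We read scattered cells instead.

Our main result is a converse: on positively dependent sources, no kernel does substantially better than reading random cells. The proof shows that the uncertainty left by a random sample consists mostly of small perturbations. A kernel that supports a certificate cannot resolve those perturbations either.

**Contributions.** 1) We compare cell quotients with all smoothing kernels on every source, and show that both correction terms in the comparison are needed (Theorem 2, Section 5.2). 2) We determine the unrestricted and the partition optimum for uniform sources up to constants (Theorem 5). 3) We bound the certified error of an arbitrary fixed classifier (Theorem 6), and obtain timing-only certificates at budgets linear in the number of lines.

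## 2 RELATED WORK

**Certified smoothing.** We take the event model and the transport objective from Anonymous (2026). The ingredients of our construction are known. Sampling unary bits is a classical hash for $\ell_1$ (Gionis et al., 1999). Voting on random features underlies randomized ablation (Levine & Feizi, 2020), and splitting noise gives finite-vote $\ell_1$ certificates (Levine & Feizi, 2021). Proposition 1 is the feature-partition certificate of Hammoudeh & Lowd (2023), applied to cells. Denoising or posterior sampling before a fixed classifier appears in Salman et al. (2020) and Xiao et al. (2023). Our contribution is the optimality and accuracy theory.

**Optimal stable mechanisms.** Yang et al. (2020) optimize additive smoothing noise, and Geng et al. (2019) optimize scalar additive noise under a total-variation constraint. Boedihardjo et al. (2024) give worst-case bounds for metric privacy. Closest in spirit, Ghosh et al. (2009) show that one private mechanism for a single count is optimal for every prior after post-processing. Exact results of that kind fail for richer queries (Brenner & Nissim, 2010). Our comparison is approximate, but holds source by source in any dimension.

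**Pinning and positive dependence.** Lemma 9 is a form of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Lemma 8 bounds a posterior variance by exhibiting an estimator, as El Alaoui & Montanari (2021) do for Gaussian observations. Lemma 7 combines the testing method of Assouad (1983) with the coupling of Holley (1974). The variance comparison behind Theorem 6 is due to Newman (1980). The window estimator in Appendix A.4 follows standard ideas in boundary recovery (see Reiß & Schmidt-Hieber, 2017).

## 3 PROBLEM SETUP

### 3.1 Event lines as cell diagrams

An input $x$ has $L$ lines. Line $\ell$ has spike times $a_{\ell,1}<\dots<a_{\ell,K_\ell}$ in $\{0,\dots,T-1\}$. Write $\mathbf K$ for the count vector and $N_\ell(t)$ for the number of spikes before time $t$.

A *cell* is a triple $c=(\ell,t,k)$ with $1\le t\le T-1$ and $1\le k\le T$. Its bit is $b_c(x)=\mathbf 1[N_\ell(t)\ge k]$. For equal-count inputs, counting differing cells by rows or by columns gives

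$$d(x,x')=\sum_{\ell,k}|a_{\ell,k}-a'_{\ell,k}|=\sum_c|b_c(x)-b_c(x')|=\sum_{\ell,t}|N_\ell(t)-N'_\ell(t)|. \tag{1}$$

Inputs with different counts are at infinite distance. The *area* of $x$ is $A(x)=\sum_c b_c(x)$. Budgets and radii are positive integers.

### 3.2 Stable kernels and the unrestricted optimum

A kernel $Q$ maps $x$ to a random input with the same counts. It is **$(B,\delta)$-stable** if

$$\mathrm{TV}(Q(x),Q(x'))\le\delta\quad\text{whenever } d(x,x')\le B.$$

For a source $X$ and output $Y\sim Q(X)$, define

$$D^*(B,\delta)=\min\{\mathbb E\,d(X,Y): Q\text{ is }(B,\delta)\text{-stable}\},\qquad D^*(B)=D^*(B,1/2).$$

The minimizer may use the source, adapt to the input, couple the lines, and take unlimited computation.

Every kernel feasible for the partition LP is stable. So is every kernel with a black-box certificate at a fixed confidence level. Indeed, suppose that for all classifiers a top vote above $1-\eta$ certifies budget $B$, where $0<\eta\le1/2$. Then $Q$ is $(B,1-\eta)$-stable. Otherwise some event has probability above $1-\eta$ at $x$ and below $\eta$ at a nearby $x'$, and its indicator violates the certificate.

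### 3.3 Totally positive sources

Inputs with fixed counts are closed under cellwise maximum $\vee$ and minimum $\wedge$. A law $\pi$ on them is **totally positive** if

$$\pi(x\vee y)\,\pi(x\wedge y)\ge\pi(x)\,\pi(y)\quad\text{for all }x,y. \tag{2}$$

A source is totally positive if (2) holds conditionally on each count vector. Appendix A.1 verifies two broad families.

- **Markov lines.** The lines are independent, and each firing probability is an arbitrary function of the time and the current count. This covers all inhomogeneous Bernoulli trains, single-spike latency laws, and uniform fixed-count laws.
- **Attractive timing models.** The law is a product of arbitrary one-spike factors and log-concave functions of differences between spike times. The spikes may lie on different lines, and hidden latencies may be summed out. This covers synchrony, hard refractory periods, and log-concave renewal processes.

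For an arbitrary source, define the **positivity defect**

$$\kappa=\inf_W I(X;W\mid\mathbf K).$$

The infimum is over finite random variables $W$ that determine $\mathbf K$ and make the law of $X$ given $W$ totally positive. Information is measured in nats. The choice $W=X$ is always allowed. A totally positive source has $\kappa=0$, and a mixture of $m$ such sources, for example one per class, has $\kappa\le\log m$.

## 4 CELL QUOTIENTS

### 4.1 Projection

Give each cell an independent uniform color in $\{1,\dots,p\}$. Two inputs are *$i$-equivalent* if they have the same counts and agree on all cells of color $i$. In each equivalence class, draw a representative from the source conditioned on that class. If the class has zero mass, take any member.

These choices form the *design*, which is drawn once and frozen. Let $\Pi_i(x)$ be the representative of the $i$-class of $x$. The kernel outputs $\Pi_i(x)$ for a uniform color $i$. Every output has the original counts and distinct timestamps. Only the representatives depend on the source.

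For Markov lines, a backward recursion over states $(t,N_\ell(t))$, followed by forward sampling with a frozen seed, computes a representative in $O(T(K_\ell+1))$ operations per line. Only the marginal law of each representative matters below.

Let $U(p)$ be the transport of this kernel averaged over designs. Some fixed design has transport at most $U(p)$.

### 4.2 Vote certificate

For a classifier $h$, the smoothed prediction is the plurality of $h(\Pi_1(x)),\dots,h(\Pi_p(x))$.

**Proposition 1 (Cell certificate).** *For every design, the kernel is $(B,B/p)$-stable. If a label leads every other label by more than $2B$ votes at $x$, it is the smoothed prediction at every $x'$ with $d(x,x')\le B$.*

By (1), at most $B$ cells change. Hence at most $B$ projections change, which proves both claims. The certificate is nonvacuous from $p=2B+1$, however small $T$ is. It remains valid if the source model is wrong.

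## 5 OPTIMALITY AMONG ALL KERNELS

### 5.1 A comparison for every source

**Theorem 2 (Universal comparison).** *For every source, all $L,T,p$, and every $0<\delta<1$,*

$$U(p)\le\frac{8}{1-\delta}\,\max_{j\ge1}\,2^{-j}D^*(16j^2p,\delta)+2p\kappa. \tag{3}$$

**Corollary 3.** *Let the source be totally positive.*

*(a) If $D^*(sB)\le Ms^\alpha$ for all integers $s\ge1$, then*

$$D^*(B)\le U(2B+1)\le C_\alpha M,$$

*where $C_\alpha$ depends only on $\alpha$. In particular, the cell quotient is optimal up to a constant whenever $D^*(sB)=O(s^\alpha)D^*(B)$.*

*(b) With no growth assumption, $U(2B+1)\le 8D^*(48J^2B)+1$, where $J=\lceil\log_2(16LT^2)\rceil$.*

Thus every polynomial transport rate achieved by any family of stable kernels is also achieved by cell quotients. The constant does not depend on the source, the horizon, or the number of lines.

To see the mechanism, take $\kappa=0$ and reveal each cell with probability $\lambda$. Let $v(\lambda)$ be the expected sum of posterior bit variances, so that $U(p)=2v(1/p)$. Let $\chi(\lambda)$ be the expected posterior variance of the area. We prove

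$$D^*(B,\delta)\ge(1-\delta)\Big(v(\lambda)-\frac{\chi(\lambda)}{B+1}\Big),\qquad \chi(\lambda)\le\frac{v(\lambda')}{\lambda-\lambda'}\quad(\lambda'<\lambda).$$

The first inequality holds because, under total positivity, the area measures how far the input must move when one bit is flipped. The second holds because additional random cells estimate the area accurately. Choosing a rate at which $v$ changes slowly combines the two (Appendix A.2).

### 5.2 Both correction terms are needed

The maximum in (3) cannot be replaced by a single budget of order $p$. Let one spike lie at time $0$ or $n=T-1$ with equal probability. Then $\kappa=0$ and $U(p)=\frac n2(1-1/p)^n$, which is positive for $p\ge2$. However, $D^*(B)=0$ for $B\le n/2$: send a spike at time $a$ to $n$ with probability $a/n$, and to $0$ otherwise.

The term $2p\kappa$ is necessary for any method whose encoder does not know the source. Here an encoder is a random map into any finite set, with stability defined as above.

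**Proposition 4 (Cost of a source-independent encoder).** *Let $T=2$, with one spike per line. Fix $B\ge400$ and let $L$ be sufficiently large. For every $(B,1/2)$-stable encoder, there is a source with*

$$B\kappa\le25L,\qquad D^*(\lfloor L/16\rfloor)=0,$$

*on which every decoder applied to the encoder's output has transport at least $L/64$.*

For these sources, with $p=2B+1$ and $\delta=1/2$, the first term of (3) tends to zero as $L\to\infty$. The second term therefore has the correct order. Appendix A.3 gives the proof.

### 5.3 When temporal partitions are optimal

Let the lines be independent and uniform over configurations with $K$ spikes, where $1\le K\le T/2$. Put $\rho=K/T$. Let $J^*(B)$ be the optimum of the partition LP of Anonymous (2026). Its kernels cut some boundary of any given set of at most $B$ boundaries with probability at most $B/(2B+1)$, and decode each block count by a medoid.

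**Theorem 5 (Cube-root law).** *With universal constants, for all $L,T,K,B$,*

$$D^*(B)\asymp U(2B+1)\asymp LT\min\{\rho B,\ (\rho B)^{1/3},\ \sqrt K\},$$

$$J^*(B)\asymp LT\min\{\rho B,\ (\rho B)^{1/2},\ \sqrt K\}.$$

*The first lower bound holds for $D^*(B,\delta)$ with an additional factor $1-\delta$. The second holds for every decoder of block counts.*

Table 1: Transport per line and time bin, up to constants.

| Budget | Best partition | Best kernel, and cell quotient |
|---|---|---|
| $B\le T/K$ | $\rho B$ | $\rho B$ |
| $T/K\le B\le T$ | $(\rho B)^{1/2}$ | $(\rho B)^{1/3}$ |
| $T\le B\le T\sqrt K$ | $\sqrt K$ | $(\rho B)^{1/3}$ |
| $B\ge T\sqrt K$ | $\sqrt K$ | $\sqrt K$ |

Partitions are optimal up to constants when the count is bounded or the budget is below the typical spike spacing. At $B=T$ they lose a factor of order $K^{1/6}$. They also reach the order of count-only transport at a budget $\sqrt K$ times smaller than necessary. The proof is in Appendix A.4.

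### 5.4 From transport to certified accuracy

Let $\Theta$ be the label of $X$. The *robust error* of $h$ at radius $R$ is the probability that $h(x')\ne\Theta$ for some $x'$ with $d(X,x')\le R$. A network may have small robust error without any available means of verifying it.

**Theorem 6 (Certifying a fixed classifier).** *Let $X$ be totally positive, and let $h$ be any classifier with robust error $\varepsilon$ at radius $R$. Use $p=4B$ colors. Averaged over designs, the probability that Proposition 1 fails to certify the correct label at budget $B$ is at most*

$$8\varepsilon+\frac{16\,B\,U(8B)}{R^2}.$$

A direct application of Markov's inequality would require $R\gg U$. Theorem 6 requires only $R\gg\sqrt{BU}$, so the projection may move the input much farther than its robust radius. The reason is that total positivity bounds the posterior variance of every 1-Lipschitz function by that of the area (Appendix A.5). No retraining is needed, and the number of classes does not enter.

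## 6 A TIMING-ONLY TASK AT LARGE BUDGETS

Fix $T$ and let $\Theta$ be uniform on $\{0,1\}$. Given $\Theta$, each line independently emits one spike with law $P_\Theta$. Assume that both laws have full support, that $P_1/P_0$ is nondecreasing, and that their means differ by $\gamma>0$. The source is totally positive, and its counts carry no information.

For $B\ge T-1$, the certificate of Anonymous (2026, Theorem 3) must check the set of all boundaries. A certified label must then win the vote on the empty cut set, which depends only on counts. Every temporal quotient therefore has certified accuracy at most $1/2$ under that certificate, whatever the classifier.

Now let $\gamma L\ge4$ and $R=\lfloor\gamma L/4\rfloor\ge\gamma L/8$. Since $U\le LT$, every classifier with robust error $\varepsilon$ at radius $R$ has certified error at most

$$8\varepsilon+\frac{1024\,BT}{\gamma^2L}$$

under cell smoothing. Such classifiers exist: by Hoeffding's inequality, thresholding the sum of spike times midway between its two means gives $\varepsilon\le\exp(-\gamma^2L/(8T^2))$. Any fixed certified accuracy below one is thus attainable at a budget proportional to $L$.

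## 7 LIMITATIONS

The constants are not optimized, and periodic partitions may be better at small budgets. The transport and accuracy bounds assume sampling from the true posterior. This is efficient for Markov lines but may be hard for other sources. Theorem 6 requires total positivity of the whole source, not only of each class. We report no experiments and do not estimate $\kappa$ for natural recordings, so certified accuracy on those data remains an empirical question.

## 8 CONCLUSION

On positively dependent event streams, reading random time–rank cells nearly minimizes transport among all kernels that support a retiming certificate. For uniform spike trains, the minimum follows a cube-root law that temporal partitions cannot attain. Cell quotients also keep timing information at budgets far beyond the horizon. The remaining practical task is to learn the decoder, and errors in that decoder cannot invalidate the certificate.

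## A PROOF DETAILS

### A.1 Total positivity

We use three classical facts on finite distributive lattices. Zero masses are allowed, by the four functions theorem of Ahlswede & Daykin (1978).

1. If $\pi^+(x\vee y)\pi^-(x\wedge y)\ge\pi^+(x)\pi^-(y)$ for all $x,y$, the laws $\pi^+$ and $\pi^-$ have a coupling with $X^+\ge X^-$ (Holley, 1974).
2. Under (2), increasing functions have nonnegative covariance (Fortuin et al., 1971).
3. On a product of chains, (2) is preserved by taking products and by summing out coordinates (Karlin & Rinott, 1980).

Conditioning on the values of some bits also preserves (2), because the conditioning event is closed under $\vee$ and $\wedge$.

**Markov lines.** The difference of two counting paths changes by at most one per bin, so it cannot pass from positive to negative in one step. At every bin, the paths of $x\vee y$ and $x\wedge y$ therefore make the same two transitions as those of $x$ and $y$, in some order. Hence they are valid inputs, and (2) holds with equality.

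**Attractive timing models.** In spike-time coordinates, $\vee$ and $\wedge$ are the rankwise minimum and maximum. Any function of one coordinate satisfies (2). So does $g(a-a')$ when $g$ is log-concave with interval support, which includes the constraint $\mathbf 1[a>a']$. So does $P_\theta(a)$ as a function of $(\theta,a)$ when the likelihood ratio is monotone. Fact 3 now covers this family and the source of Section 6.

### A.2 The universal comparison

**Lemma 7 (Testing bound).** *If $X$ has fixed counts and a totally positive law, then every $(B,\delta)$-stable kernel satisfies*

$$\mathbb E\,d(X,Y)\ge(1-\delta)\Big(\sum_c\operatorname{Var}b_c(X)-\frac{\operatorname{Var}A(X)}{B+1}\Big).$$

*Proof.* Fix a cell $c$ with $r=\Pr[b_c(X)=1]\in(0,1)$. By (2), the laws conditioned on $b_c=1$ and on $b_c=0$ satisfy the hypothesis of Fact 1. Couple them so that $X^+\ge X^-$. Their distance is then $\Delta=A(X^+)-A(X^-)$, and

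$$r(1-r)\,\mathbb E\Delta=\operatorname{Cov}(b_c,A).$$

Put $q(x)=\Pr[b_c(Y)=1\mid X=x]$. Pointwise,

$$1-q(X^+)+q(X^-)\ge(1-\delta)\Big(1-\frac{\Delta}{B+1}\Big).$$

For $\Delta\le B$ this follows from stability. For $\Delta\ge B+1$ the right side is nonpositive. Therefore

$$\begin{aligned}\Pr[b_c(Y)\ne b_c(X)]&=r\,\mathbb E[1-q(X^+)]+(1-r)\,\mathbb E\,q(X^-)\\&\ge r(1-r)\,\mathbb E[1-q(X^+)+q(X^-)]\\&\ge(1-\delta)\Big(\operatorname{Var}b_c-\frac{\operatorname{Cov}(b_c,A)}{B+1}\Big).\end{aligned}$$

The final bound is trivial for a constant bit. Sum over $c$. ∎

Give the cells independent uniform marks $u_c\in[0,1]$, independent of everything else. Let $\Omega_\lambda=\{c:u_c\le\lambda\}$. Let $\mathcal F_\lambda$ consist of all marks and the bits of $X$ on $\Omega_\lambda$. For side information $W$ that determines $\mathbf K$, put

$$v_W(\lambda)=\sum_c\mathbb E\operatorname{Var}(b_c\mid W,\mathcal F_\lambda),\qquad \chi_W(\lambda)=\mathbb E\operatorname{Var}(A\mid W,\mathcal F_\lambda).$$

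Both are nonincreasing in $\lambda$. We omit the subscript when $W=\mathbf K$.

Each color class has the law of $\Omega_{1/p}$. Averaged over designs, $(X,\Pi_i(X))$ thus has the law of two conditionally independent copies given $(\mathbf K,\mathcal F_{1/p})$. Two independent copies of a bit differ with probability twice its variance, so

$$U(p)=2v(1/p). \tag{4}$$

**Lemma 8 (Area estimation).** *For $0\le\lambda'<\lambda\le1$, we have $\chi_W(\lambda)\le v_W(\lambda')/(\lambda-\lambda')$.*

*Proof.* Let $r_c=\mathbb E[b_c\mid W,\mathcal F_{\lambda'}]$. It depends on the marks only through $\Omega_{\lambda'}$, and it equals $b_c$ on that set. Given $(X,W,\Omega_{\lambda'})$, each other cell enters $\Omega_\lambda$ independently with probability $\theta=(\lambda-\lambda')/(1-\lambda')$. Define

$$\widehat A=\sum_c r_c+\frac1\theta\sum_{c\in\Omega_\lambda\setminus\Omega_{\lambda'}}(b_c-r_c).$$

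Under this conditioning, $\widehat A$ has mean $A(X)$ and variance $(1/\theta-1)\sum_c(b_c-r_c)^2$. Since $\widehat A$ is a function of $(W,\mathcal F_\lambda)$,

$$\chi_W(\lambda)\le\mathbb E(\widehat A-A)^2\le v_W(\lambda')/\theta.$$

Finally, $\theta\ge\lambda-\lambda'$. ∎

**Lemma 9 (Removing side information).** *For $0<\lambda\le1$, we have $v(\lambda)\le v_W(\lambda/2)+I(X;W\mid\mathbf K)/\lambda$.*

*Proof.* Let $n$ be the number of cells, and let $b_S$ denote the bits on a set $S$. Define

$$H(s)=\sum_S s^{|S|}(1-s)^{n-|S|}\,I(W;b_S\mid\mathbf K).$$

Then $0\le H\le I(X;W\mid\mathbf K)$. Differentiation and the chain rule give

$$H'(s)=\sum_c\mathbb E_{S=\Omega_s\setminus\{c\}}\,I(W;b_c\mid b_S,\mathbf K)\ge\sum_c I(W;b_c\mid\mathbf K,\mathcal F_s).$$

The inequality holds because each term on the right is $1-s$ times the corresponding term on the left. By Pinsker's inequality and the law of total variance,

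$$H'(s)\ge2\sum_c\mathbb E\big(\mathbb E[b_c\mid W,\mathcal F_s]-\mathbb E[b_c\mid\mathbf K,\mathcal F_s]\big)^2=2\big(v(s)-v_W(s)\big).$$

On $[\lambda/2,\lambda]$ this is at least $2(v(\lambda)-v_W(\lambda/2))$. Integrate over that interval. ∎

*Proof of Theorem 2.* Fix any $W$ allowed in the definition of $\kappa$. Given $(W,\mathcal F_\lambda)$, the law of $X$ is totally positive, and a kernel's output is still drawn from $Q(X)$. Applying Lemma 7 conditionally and averaging gives, for every budget $M$,

$$D^*(M,\delta)\ge(1-\delta)\Big(v_W(\lambda)-\frac{\chi_W(\lambda)}{M+1}\Big). \tag{5}$$

Put $\lambda_j=1/(2jp)$ and $v_j=v_W(\lambda_j)$. Suppose $v_1>0$. The sequence is bounded, so there is a least $j$ with $v_{j+1}\le2v_j$. Minimality gives $v_j\ge2^{j-1}v_1$. Since $\lambda_j-\lambda_{j+1}\ge1/(4j^2p)$, Lemma 8 gives

$$\chi_W(\lambda_j)\le4j^2p\,v_{j+1}\le8j^2p\,v_j.$$

Taking $\lambda=\lambda_j$ and $M=16j^2p$ in (5) yields

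$$D^*(16j^2p,\delta)\ge(1-\delta)\,v_j/2\ge(1-\delta)\,2^{j-2}v_1.$$

Hence $v_1\le\frac4{1-\delta}\max_j2^{-j}D^*(16j^2p,\delta)$, which also holds if $v_1=0$. By (4) and Lemma 9,

$$U(p)\le2v_1+2p\,I(X;W\mid\mathbf K).$$

Substitute the bound on $v_1$ and take the infimum over $W$. ∎

*Proof of Corollary 3.* Proposition 1 gives $D^*(B)\le U(2B+1)$. Since $2B+1\le3B$ and $D^*$ is nondecreasing, Theorem 2 gives

$$U(2B+1)\le16\max_j2^{-j}D^*(48j^2B).$$

For (a), take $C_\alpha=16\max_j2^{-j}(48j^2)^\alpha$. For (b), indices $j\le J$ contribute at most $8D^*(48J^2B)$. The others contribute at most one, because $D^*\le LT^2$. ∎

### A.3 Source-independent encoders

*Proof of Proposition 4.* The input space is $\{0,1\}^L$ with Hamming distance. Let $X$ be uniform, and let $Y\sim Q(X)$ be the encoder's output, with law $\nu$. For $\nu(y)>0$, put $f_y(x)=Q(y\mid x)/\nu(y)$, so that $\mathbb Ef_y(X)=1$. Set $m=24L/B$.

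**Stability limits information.** Obtain $X'$ by flipping each bit of $X$ independently with probability $B/(4L)$. Markov's inequality gives $d(X,X')\le B$ with probability at least $3/4$. By stability,

$$\sum_y\nu(y)\,\mathbb E\min\{f_y(X),f_y(X')\}\ge3/8. \tag{6}$$

The bits of $X$ and $X'$ have correlation $r=1-B/(2L)$. Two-function hypercontractivity states that $\mathbb E\,g(X)g'(X')\le\|g\|_{1+r}\|g'\|_{1+r}$ (O'Donnell, 2014). Take $g=\sqrt{f_y}\,\mathbf 1[f_y>e^m]$ and $g'=\sqrt{f_y}$. Both have $L_2$ norm at most one, and the support of $g$ has measure at most $e^{-m}$. Hölder's inequality gives

$$\mathbb E\,g(X)g'(X')\le e^{-m(1/(1+r)-1/2)}\le e^{-m(1-r)/4}=e^{-3}<1/16.$$

The minimum in (6) is at most $f_y(X)\mathbf 1[f_y(X)\le e^m]+g(X)g'(X')$. Therefore $\Pr[f_Y(X)\le e^m]\ge5/16$.

**A hard source.** We use the converse argument of Verdú & Han (1994). Draw a code of $n=\lceil16e^m\rceil$ independent uniform words, and let $X$ be the word at a uniform index. For any code and any rule that guesses the index from $Y$,

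$$\Pr[\text{correct guess},\ f_Y(X)\le e^m]\le\frac1n\sum_y e^m\nu(y)\le\frac1{16}.$$

Averaged over codes, $X$ is uniform, so the average optimal guessing error is at least $1/4$.

By Hoeffding's inequality, some pair of words is closer than $L/4$ with probability at most $n^2e^{-L/8}$. This is below $1/8$ for large $L$, since $2m\le0.12L$. Some code therefore has minimum distance at least $L/4$ and optimal guessing error at least $1/8$. Take the uniform source on this code.

A reconstruction at distance less than $L/8$ identifies the word. Every decoder thus has transport at least $L/64$. Also $\kappa\le\log n\le25L/B$ for large $L$.

**A kernel that knows the source.** Output the nearest codeword with probability $w(x)=(1-8d(x,\text{code})/L)_+$, and a fixed word otherwise. This kernel has zero transport.

If $w(x),w(x')>0$ and the nearest codewords differ, the total variation is at most $w(x)+w(x')$. Otherwise it is at most $|w(x)-w(x')|$. By the triangle inequality, the relevant bound is at most $8d(x,x')/L$ in each case. The kernel is therefore $(\lfloor L/16\rfloor,1/2)$-stable. ∎

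### A.4 The cube-root law

Put $\psi(u)=\min\{u,\sqrt u\}$ and $\Phi=\min\{\rho B,(\rho B)^{1/3},\sqrt K\}$.

**Lemma 10 (Block moments).** *Take a block of $2\le m\le T$ bins on one uniform line, and resample it given its count. The distance $\Delta_m$ between the two versions satisfies*

$$\frac{m\psi(\rho m)}{32}\le\mathbb E\Delta_m\le m\psi(\rho m),\qquad \mathbb E\Delta_m^2\le\frac{\rho m^3}{3}.$$

*Proof.* Let $k$ be the block count and $u=\rho m$. Then $\mathbb Ek=u$, $\mathbb Ek^2\le u+u^2$, and

$$\mathbb E\,k(m-k)=m(m-1)\rho\,\frac{T-K}{T-1}.$$

For $0\le j<m$, let $Z_j$ be the difference of the two counts in the first $j$ bins. Thus $\Delta_m=\sum_j|Z_j|$. With $\theta_j=j(m-j)/m^2\le1/4$, the hypergeometric variance formula gives

$$s_j^2:=\mathbb E[Z_j^2\mid k]=2\theta_j\frac{k(m-k)}{m-1}\le\frac k2,\qquad \theta_ju\le\mathbb EZ_j^2\le2\theta_ju.$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Given $k$, the variable $Z_j$ is therefore a sum of independent symmetric variables in $\{-1,0,1\}$. Hence

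$$\mathbb EZ_j^4\le\mathbb E(s_j^2+3s_j^4)\le2\max\{u,u^2\}.$$

Hölder's inequality, in the form $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$, gives $\mathbb E|Z_j|\ge\theta_j^{3/2}\psi(u)/\sqrt2$. The average of the $\theta_j$ is $(m^2-1)/(6m^2)\in[1/8,1/6]$. Jensen's inequality now proves the lower bound.

Since $Z_j$ is an integer, $\mathbb E|Z_j|\le\psi(\mathbb EZ_j^2)\le\psi(u)$. Finally, $\mathbb E\Delta_m^2\le m\sum_j\mathbb EZ_j^2\le\rho m^3/3$. ∎

*Proof of Theorem 5.*

**Lower bound for all kernels.** Put

$$m_0=\min\{B,(B^2/\rho)^{1/3},T\},\qquad m=\max\{2,\lfloor m_0/22\rfloor\}.$$

Then $\psi(\rho m_0)=\Phi$ and $m\ge m_0/44$, so $\psi(\rho m)\ge\Phi/44$.

We claim that $\mathbb E\Delta_m^2/(B+1)\le\mathbb E\Delta_m/2$. For $m=2$ this holds because $\Delta_2\le1$. Otherwise $m\le m_0/22$, and Lemma 10 gives

$$\frac{\mathbb E\Delta_m^2}{\mathbb E\Delta_m}\le\frac{32}3\,m\max\{1,\sqrt{\rho m}\}\le\frac{32}{66}B\le\frac B2.$$

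On every line, condition on the counts of the first $\lfloor T/m\rfloor$ blocks of length $m$ and on all leftover bins. This fixes the values of a set of bits, so the conditional law is totally positive. The blocks are conditionally independent.

On average, each block contributes $\mathbb E\Delta_m/2$ to the sum of bit variances and at most $\mathbb E\Delta_m^2/2$ to the area variance. Lemma 7 gives

$$D^*(B,\delta)\ge(1-\delta)\,L\lfloor T/m\rfloor\,\frac{\mathbb E\Delta_m}4\ge\frac{(1-\delta)\,LT\,\Phi}{256\cdot44}.$$

**Upper bound for cell quotients.** Consider one line. By the triangle inequality, the expected difference between two posterior copies of a real quantity is at most twice the mean absolute error of any estimator. By (1), it suffices to estimate either all $a_k$ or all $N(t)$ from $\mathcal F_{1/p}$. We give three estimators.

*(i)* Estimate $a_k$ by the largest $t$ for which cell $(t,k)$ is revealed with bit zero, or by $0$ if there is none. An error of at least $g$ requires $g$ specified cells to be unrevealed. The total expected error is at most $K\sum_{g\ge1}(1-1/p)^g\le T\rho p$.

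*(ii)* Estimate $N(t)$ by $\rho t$. Since $\operatorname{Var}N(t)\le\rho t\le K$, the total expected error is at most $T\sqrt K$.

*(iii)* Let $1\le w\le T/2$. Choose a window $I\subseteq\{1,\dots,T-1\}$ of $w$ consecutive times with $t$ as an endpoint. Let $M(s)$ be the largest revealed rank with bit one in column $s$, or $0$ if there is none. Set

$$\widehat N(t)=\max_{s\in I}\{M(s)-\rho(s-t)\}.$$

Because $M(s)\le N(s)$, we have $|\widehat N(t)-N(t)|\le V+G$, where

$$V=\max_{s\in I}|N(s)-N(t)-\rho(s-t)|,\qquad G=\min_{s\in I}\,(N(s)-M(s)).$$

Given $X$, the event $G\ge g$ requires $wg$ specified cells to be unrevealed. Thus $\mathbb EG\le\sum_{g\ge1}e^{-wg/p}\le p/w$.

By exchangeability, $V$ has the law of $\max_{j<w}|N(j)-\rho j|$. The process $(N(j)-\rho j)/(T-j)$ is a martingale. Doob's $L_2$ inequality gives

$$\mathbb EV\le\frac{2T\sqrt{\rho w}}{T-w}\le4\sqrt{\rho w}.$$

Take $w=\lceil(p^2/\rho)^{1/3}\rceil\le2(p^2/\rho)^{1/3}$. If $w\le T/2$, estimator (iii) has total expected error at most $7T(\rho p)^{1/3}$. Otherwise $\sqrt K=\sqrt{\rho T}\le2(\rho p)^{1/3}$, and (ii) gives the same bound. Altogether,

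$$U(p)\le14\,LT\min\{\rho p,(\rho p)^{1/3},\sqrt K\}.$$

Hence $D^*(B)\le U(2B+1)\le42\,LT\Phi$.

**Temporal partitions.** Fix a partition, and resample every block given its count. By the triangle inequality, any decoder of block counts has transport at least half the expected distance between the two versions. By Lemma 10, this is at least $\psi(\rho m)/64$ for each bin that lies in a block of length $m\ge2$.

Every bin lies in an interval of $\min\{B+1,T\}$ bins. That interval has at most $B$ interior boundaries, so a feasible kernel leaves it uncut with probability at least $1/2$. Therefore

$$J^*(B)\ge LT\,\psi(\rho\min\{B,T\})/128.$$

Conversely, cutting with period $2B+1$ and a uniform phase is feasible. A medoid costs no more than a conditional resample, so Lemma 10 gives $J^*(B)\le LT\,\psi(\rho\min\{2B+1,T\})$. Both bounds have the stated order. ∎

### A.5 Certified accuracy

*Proof of Theorem 6.* Fix a count vector. Let $G_y$ be the set of inputs whose entire radius-$R$ ball receives label $y$ from $h$, and discard empty sets. Any two inputs are joined by a shortest path of valid unit moves (Anonymous, 2026, Appendix A.2). It follows that $d(G_y,G_{y'})>2R$ for $y\ne y'$.

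For signs $s_y\in\{-1,1\}$, define

$$f(x)=\sum_y s_y\,(R-d(x,G_y))_+.$$

At most one term is nonzero at each input, and each term is 1-Lipschitz. If different labels $y,y'$ are active at $x,x'$, then

$$|f(x)-f(x')|\le2R-d(x,G_y)-d(x',G_{y'})\le d(x,x').$$

Thus $f$ is 1-Lipschitz. For $x\le x'$ we have $A(x')-A(x)=d(x,x')$, so both $A+f$ and $A-f$ are increasing.

Let $\pi$ be the posterior given $(\mathbf K,\mathcal F_{1/p})$. It is totally positive, so Fact 2 gives $\operatorname{Cov}_\pi(A+f,A-f)\ge0$. Consequently,

$$\operatorname{Var}_\pi A\ge\operatorname{Var}_\pi f\ge\frac{R^2}2\sum_{y\ne y'}\pi(G_y)\pi(G_{y'})(s_y-s_{y'})^2,$$

where the sum is over ordered pairs. Averaging over independent uniform signs yields

$$\sum_{y\ne y'}\pi(G_y)\pi(G_{y'})\le\frac{\operatorname{Var}_\pi A}{R^2}. \tag{7}$$

Put $X'=\Pi_i(X)$. Vote $i$ can be wrong only in three cases:

- $X\notin G_\Theta$. This has probability $\varepsilon$.
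- $X'$ lies in no $G_y$. This has probability at most $\varepsilon$, since $X'$ has the law of $X$.
- $X$ and $X'$ lie in different sets $G_y$. By (7), this has probability at most $\chi(1/p)/R^2$.

Lemma 8 and (4) give $\chi(1/p)\le2p\,v(1/(2p))=p\,U(2p)$. With $p=4B$, each vote is therefore wrong with probability at most

$$\eta=2\varepsilon+\frac{4B\,U(8B)}{R^2}.$$

By Markov's inequality, at least $B$ of the $4B$ votes are wrong with probability at most $4\eta$. In every other case, the correct label has at least $3B+1$ votes and each rival has at most $B-1$. Proposition 1 then certifies it. ∎
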